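# A Tight Doubly Logarithmic Competitive Ratio for Long Messages over a Gaussian Link with Finite-Battery Energy Harvesting at Both Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter and a receiver harvest energy into finite batteries, and a central controller must deliver a given number of bits over a Gaussian channel in minimum time. The receiver draws a fixed power while it is on, and may be on for any part of a slot. We determine the best expected competitive ratio for long messages, in the worst case over stationary ergodic arrivals that satisfy a moment condition. If the two ends harvest independently and the mean recharge time of the receiver is at most $L$ slots, then for fixed battery sizes this ratio is
$$\ln\ln L-\ln\ln\ln\ln L+o(1)\qquad (L\to\infty).$$
In particular, no constant ratio is possible. The lower bound applies to randomized algorithms that know the arrival distribution. The matching algorithm is deterministic and knows only $L$ and the battery sizes. For arrivals that are i.i.d. across slots, a greedy algorithm has long-message ratio at most $3$.

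## I. Introduction

A basic problem in energy harvesting (EH) communication is to send a fixed number of bits as early as possible. When only the transmitter harvests, the optimal offline policy is known for an infinite battery [2] and for a finite one [3]. An online algorithm sees the arrivals causally, and is judged by the ratio of its finish time to the offline finish time. With an infinite battery and arbitrary arrivals, a ratio of $2$ is achievable [4].

Satpathi, Nagda and Vaze [1] studied this problem when the receiver also harvests energy and needs a fixed power to stay *on*. For infinite batteries they showed that the optimal ratio is $2$. For finite batteries they observed that an adversary can keep an online algorithm from ever finishing, and so they turned to random arrivals with a known distribution. For i.i.d. arrivals and long messages, they bounded the expected competitive ratio of their Accumulate&Dump algorithm [1, Theorem 7]. For fixed batteries, that bound grows linearly in the mean recharge time $L$ of the receiver, which is its battery capacity divided by its mean harvest per slot. No lower bound was given. This leaves open whether knowing the distribution is enough for a constant ratio.

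Constant-factor guarantees for finite batteries are known for i.i.d. arrivals. Shaviv and Özgür [5] obtain half the optimal long-run throughput when only the transmitter harvests. With EH at both ends, Doshi and Vaze [6] give a factor of $2$ for unit batteries, binary power and Bernoulli arrivals. Guarantees of other kinds cover block i.i.d. arrivals at a transmitter [7], and two harvesting nodes whose batteries grow large [8]. We know of no earlier unbounded lower bound for a centrally controlled, non-fading Gaussian link whose arrivals are stationary with a known distribution.

We first prove such a bound. In our construction the transmitter is refilled in every slot, and the receiver is refilled after i.i.d. gaps of at most $L$ slots. Energy never stops arriving, so there is no danger of failing to finish. Nevertheless, for fixed batteries and long messages, every online algorithm has expected ratio at least $\ln\ln L-\ln\ln\ln\ln L-o(1)$. The ratio remains unbounded even with a perfect forecast of the next $L^{o(1)}$ slots.

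Next, we give an algorithm that matches this bound up to an additive $o(1)$ on the class of stationary ergodic arrivals defined in Section II. It averages greedy fixed-power policies, using different weights at the two ends. Both bounds are uniform in the size of the transmitter battery, provided that this size is bounded away from zero and the receiver battery is fixed. Under these conditions the optimal ratio stays bounded exactly when the transmitter battery has size $L^{\Omega(1)}$.

Finally, we return to arrivals that are i.i.d. across slots, and show that the long-message bound of [1] can be replaced by $3$. Thus, under the i.i.d. assumption of [1], the dependence on system parameters can be removed completely. For arrivals with memory, a doubly logarithmic dependence on $L$ is necessary and sufficient.

Several ingredients come from elsewhere. Choosing a random horizon that makes all selling times equally attractive is a standard device in one-way trading; see [9], and [10] for concave revenues. The closest lower bound is that of Balseiro, Kroer and Kumar [11], who show a nearly logarithmic loss for one resource, an unknown horizon and a suitably chosen concave reward. These works treat a stock that is never refilled, whereas our upper bound must handle two batteries that refill and overflow. Writing a concave function as a mixture of truncations is classical. Combining one algorithm per scale resembles classify-and-randomly-select [12], and Lemma 5 is the usual greedy-shaper argument of network calculus [13].

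## II. System Model

We use the finite-battery model of [1]. Energy arrives at the start of slots of width $w$. The batteries have capacities $\mathcal C_t$ and $\mathcal C_r$, and the receiver draws power $P_r$ while *on*. A central controller makes all decisions. We take $w$ as the unit of time and measure receiver energy by the on-time that it buys, so the capacities become
$$K=\mathcal C_t/w,\qquad D=\mathcal C_r/(P_rw).$$

In slot $i\ge1$, the transmitter harvests energy $\mathcal E_i\in[0,K]$ and the receiver harvests on-time $\Gamma_i\in[0,D]$. A policy then spends energy $u_i$ and on-time $v_i$. Both batteries start empty, and their levels after the arrivals of slot $i$ are
$$x_i=\min\{K,\;x_{i-1}-u_{i-1}+\mathcal E_i\},\qquad y_i=\min\{D,\;y_{i-1}-v_{i-1}+\Gamma_i\}.\tag{1}$$
The policy is feasible if $0\le u_i\le x_i$ and $0\le v_i\le\min\{1,y_i\}$ for all $i$. As in the continuous-time model of [1], the receiver may switch at any instant and there is no peak power limit. Remark 1 treats receivers that must be *on* for whole slots.

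Except in Section V, the rate at power $p$ is $g(p)=\ln(1+p)$. A constant factor in $g$ does not affect any long-message ratio, and we call the resulting unit a bit. By concavity it is best to use constant power during the on-time of a slot. Slot $i$ therefore delivers $f(u_i,v_i)$ bits, where
$$f(u,v)=v\,g(u/v),\qquad f(u,0)=0.$$
The function $f$ is nondecreasing in each argument, concave and positively homogeneous. Hence, for nonnegative integrable $u$ and $v$ on any measure space,
$$f\Big(\int u,\int v\Big)\ge\int f(u,v).\tag{2}$$

Let $B_A(n)$ be the number of bits sent by policy $A$ in the first $n$ slots, and let $W(n)$ be its maximum over all feasible policies. For a message of $B_0$ bits, the online and offline finish times are
$$T_A=\min\{n:B_A(n)\ge B_0\},\qquad T_O=\min\{n:W(n)\ge B_0\}.$$
An online algorithm chooses $(u_i,v_i)$ from the arrivals up to slot $i$. It may be randomized, and it may know $B_0$ and the distribution of the arrivals.

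For $L\ge1$, let $\mathcal P_L$ be the class of stationary ergodic processes $(\mathcal E_i,\Gamma_i)$ that satisfy the following two assumptions.

**Assumption 1.** $\mathbf E[\mathcal E_1\Gamma_1]\ge (D/L)\,\mathbf E[\mathcal E_1]>0$.

**Assumption 2.** With $S(b)=\min\{n:\sum_{i\le n}\mathcal E_i\Gamma_i\ge b\}$, we have $\sup_{b\ge1}\mathbf E[(S(b)/b)^2]<\infty$.

When the two ends harvest independently, Assumption 1 says that the transmitter harvests something and that the mean recharge time $D/\mathbf E[\Gamma_1]$ is at most $L$. Our lower bound uses independent ends, so restricting $\mathcal P_L$ to that case does not change the main result. Assumption 2 is used only to pass from an almost sure bound to an expectation. Given Assumption 1, it holds for i.i.d. arrivals and for arrivals driven by a finite irreducible Markov chain, since the relevant waiting times then have geometric tails.

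We want to find
$$\mathsf R(K,D,L)=\sup_{\mathcal P_L}\ \limsup_{B_0\to\infty}\ \inf_{A\text{ online}}\ \mathbf E\left[\frac{T_A}{T_O}\right].$$

Fix $D>0$ and $K_0>0$, and let $K\ge K_0$. Define
$$k=\ln(1+K),\qquad \theta=\frac{\ln L}{k},$$
and, for large $\theta$,
$$h=\ln\ln\theta,\qquad F=\ln\frac{\ln L}{k+h}+\frac{k}{k+h}.\tag{3}$$
Constants in $O(\cdot)$ depend only on $D$ and $K_0$. The notation $o(1)$ refers to $\theta\to\infty$, uniformly in $K\ge K_0$; note that $\theta\to\infty$ forces $L\to\infty$. Since $F=\ln\theta-\ln(1+h/k)+k/(k+h)$,
$$F\le\ln\theta+1,\qquad F=(1+o(1))\ln\theta.\tag{4}$$
For fixed $K$ we have $k+h=\ln\ln\ln L+k+o(1)$, so $F=\ln\ln L-\ln\ln\ln\ln L+o(1)$.

## III. LOWER BOUND FOR ONLINE ALGORITHMS

In this section, we construct a process in $\mathcal P_L$ on which every online algorithm has long-message ratio at least $F-o(1)$. The construction also handles algorithms with *lookahead* $\tau$, which in slot $i$ see the arrivals up to slot $i+\tau$. Online algorithms have $\tau=0$.

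*Idea:* Suppose that the transmitter is refilled in every slot and the next receiver recharge is $N$ slots away. The offline policy spreads its on-time over all $N$ slots and sends about $D\ln N$ bits. An online algorithm must decide how thinly to spread its on-time before it learns $N$. We choose the distribution of $N$ so that no scale of $\ln N$ is a better guess than another.

*Construction:* Take an integer $\tau\ge0$ and a number $\eta\ge3$. Let $n_0=\lceil D\rceil$ and $M=\lfloor L\rfloor-\tau$, and assume $M>n_0$. With $\bar n=\max\{n,n_0\}$, put
$$a(x)=k+\eta+\ln x,\qquad s_n=a(\bar n)+\ln a(\bar n),\qquad \mu=s_1.$$
Let $N$ take values in $\{n_0,\dots,M\}$ with
$$\mathbf P[N\ge n]=\mu/s_n,\qquad 1\le n\le M.\tag{5}$$
Divide time into cycles whose lengths are independent copies of $N+\tau$. Set $\Gamma_i=D$ in the first slot of each cycle and $\Gamma_i=0$ otherwise. Set $\mathcal E_i=K$ in every slot. We use the stationary version of this process, which starts with a partial cycle of fewer than $L$ slots.

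The process is ergodic, because the position within the current cycle is a finite irreducible Markov chain. Cycles last at most $L$ slots, so Assumptions 1 and 2 hold.

Lemma 1 bounds the bits sent in a slot by a linear function of the two resources.

**Lemma 1.** For all $u,v,s\ge0$, $\;f(u,v)\le sv+e^{-s}u$.

*Proof.* We may assume $v>0$. With $p=u/v$,
$$\ln(1+p)-s=\ln\big((1+p)e^{-s}\big)\le(1+p)e^{-s}-1\le pe^{-s}.$$
Multiply by $v$. ∎

Next, we bound the number of bits that an algorithm can send in one cycle.

**Lemma 2.** Consider any algorithm with lookahead $\tau$, and any complete cycle. Condition on the random seed of the algorithm and on the lengths of all earlier cycles, including the partial one. The expected number of bits sent in the cycle is at most
$$\bar X=\mu\left(D+\frac{2e^{-\eta}}{\eta}\right)+f(\tau K,D).$$

*Proof.* On the event $N\ge n$, the algorithm has not seen the next recharge when it acts in slot $n$ of the cycle. Its on-time in that slot is therefore a number $v_n$ fixed by the conditioning. Since $\mathbf P[N=M]>0$, feasibility gives $\sum_{n\le M}v_n\le D$.

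The algorithm spends at most $K$ energy per slot. By (5) and Lemma 1, the expected number of bits in the first $N$ slots of the cycle is at most
$$\sum_{n=1}^M\frac{\mu}{s_n}f(K,v_n)\le\mu D+\mu\sum_{n=1}^M\frac{Ke^{-s_n}}{s_n}.$$
Using $K\le e^k$ and $s_n\ge a(\bar n)$,
$$\sum_{n=1}^M\frac{Ke^{-s_n}}{s_n}\le\sum_{n=1}^M\frac{e^{-\eta}}{\bar n\,a(\bar n)^2}\le e^{-\eta}\left(\frac1{a(n_0)^2}+\int_{n_0}^\infty\frac{dx}{x\,a(x)^2}\right)\le\frac{2e^{-\eta}}{\eta}.$$
By (2), the last $\tau$ slots of the cycle carry at most $f(\tau K,D)$ bits. ∎

An offline policy can use $(u_i,v_i)=(K,D/N)$ in each of the first $N$ slots of a cycle. This is feasible because $N\ge D$, and it sends $V(N)=D\ln(1+NK/D)$ bits. Lemma 3 bounds the mean of this quantity.

**Lemma 3.**
$$\mathbf E[V(N)]\ge\mu D\left(\ln\frac{\ln(M+1)}{k+\eta}+\frac{k}{k+\eta}-O\Big(\frac{\ln\eta}{\eta}\Big)\right).$$

*Proof.* Since $K\ge K_0$, we have $V(N)/D\ge k+\ln N-O(1)$. Also, $\mu=(k+\eta)(1+O(\ln\eta/\eta))$, so
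$$\frac{k-O(1)}{\mu}\ge\frac{k}{k+\eta}-O\Big(\frac{\ln\eta}{\eta}\Big).$$
For the remaining term,
$$
\begin{aligned}
\frac{\mathbf E[\ln N]}{\mu}&\ge\sum_{n=n_0+1}^M\frac1{s_n}\ln\frac n{n-1}\ \ge\ \sum_{n=n_0+1}^M\frac1{n s_n}\\
&\overset{(a)}{\ge}\int_{a(n_0+1)}^{a(M+1)}\frac{dt}{t+\ln t}\\
&\overset{(b)}{\ge}\ln\frac{a(M+1)}{a(n_0+1)}-\int_\eta^\infty\frac{\ln t}{t^2}\,dt.
\end{aligned}
$$
Here $(a)$ compares a decreasing sum with an integral and substitutes $t=a(x)$, and $(b)$ uses $1/(t+\ln t)\ge1/t-(\ln t)/t^2$. The last integral equals $(1+\ln\eta)/\eta$. Finally, $a(M+1)\ge\ln(M+1)$ and $a(n_0+1)=k+\eta+O(1)$. ∎

The next lemma converts the two per-cycle bounds into a bound on finish times.

**Lemma 4.** For the process above, with the infimum taken over algorithms with lookahead $\tau$,
$$\liminf_{B_0\to\infty}\ \inf_A\ \mathbf E[T_A/T_O]\ \ge\ \mathbf E[V(N)]/\bar X.$$

*Proof.* See Appendix A. ∎

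Choosing $\eta$ now gives the lower bound.

**Theorem 1.** For large $\theta$ there is a process in $\mathcal P_L$, with constant transmitter arrivals and with receiver recharges separated by i.i.d. gaps of at most $L$ slots, for which
$$\liminf_{B_0\to\infty}\ \inf_{A\text{ online}}\ \mathbf E[T_A/T_O]\ge F-o(1).$$

*Proof.* Take $\tau=0$ and $\eta=h$. Then $M+1\ge L$ and $e^{-\eta}=1/\ln\theta$. Lemmas 2–4 give the lower bound
$$\frac{F-O(\ln h/h)}{1+2/(Dh\ln\theta)}.$$
By (4), this is at least $F-O(\ln h/h)$. ∎

A larger choice of $\eta$ shows that short forecasts do not restore a constant ratio.

**Theorem 2.** Let $\tau\ge1$ be an integer and let $\theta_\tau=\ln L/\ln(2+K\tau)$. If $\theta_\tau$ is large enough, there is a process in $\mathcal P_L$ on which algorithms with lookahead $\tau$ satisfy
$$\liminf_{B_0\to\infty}\ \inf_A\ \mathbf E[T_A/T_O]\ge\ln\theta_\tau-\ln\ln\theta_\tau-O(1).$$

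*Proof.* Put $\lambda=\ln(2+K\tau)$ and $\eta=\lambda\ln\theta_\tau$. Since $\tau\le L^{1/\theta_\tau}/K_0$ and $L\ge2^{\theta_\tau}$, we have $M+1\ge L/2$ for large $\theta_\tau$. Also $k\le\lambda\le\eta$. Lemma 3 therefore gives
$$\mathbf E[V(N)]\ge\mu D\big(\ln\theta_\tau-\ln\ln\theta_\tau-O(1)\big).$$
Moreover, $f(\tau K,D)=O(\lambda)$ and $\mu\ge\eta$, so $\bar X=\mu D(1+O(1/\ln\theta_\tau))$. Apply Lemma 4. ∎

**Remark 1.** The ratio is also unbounded when on-times must be whole slots, provided that the batteries may grow. Take the process of Theorem 1 with $K=D=1$, and cut each slot into $J=\lceil L\ln L\rceil$ short slots, leaving the arrivals in place. A uniform random shift restores stationarity. In short-slot units, both batteries have size $J$.

Adding up the spending of an online algorithm within each original slot gives an online algorithm for the original process. By (2), it sends at least as many bits. The offline policy used in Lemma 3 can be rounded to $\lfloor J/N\rfloor$ whole short slots per original slot, which loses at most a fraction $N/J\le1/\ln L$ of its bits. The long-message ratio is therefore at least $\ln\ln J-\ln\ln\ln\ln J-o(1)$, in a system whose power never exceeds $J$.

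*Discussion:* The obstruction here differs from the worst-case one noted in [1], where the online algorithm is left unable to finish. Our process supplies energy forever and its distribution is known. The loss recurs in every cycle, so a longer message does not average it away.

## IV. AN ASYMPTOTICALLY OPTIMAL ONLINE ALGORITHM

In this section, we give an algorithm $\mathsf{MIX}$ that matches Theorem 1. We first bound the offline optimum by a family of online policies, and then combine these policies into one.

### A. Fixed-power policies

Let $K_1=\mathcal E_1$, and let $K_j=K$ for $j\ge2$. Unrolling (1) gives
$$x_n=\min_{1\le j\le n}\Big\{K_j+\sum_{i=j+1}^n\mathcal E_i-\sum_{i=j}^{n-1}u_i\Big\}.$$
Hence a nonnegative sequence $(u_i)$ is feasible at the transmitter if and only if
$$\sum_{i=j}^nu_i\le K_j+\sum_{i=j+1}^n\mathcal E_i\qquad\text{for all }j\le n.\tag{6}$$
The receiver has the analogous constraints, together with $v_i\le1$. All these constraints are linear, and each involves only one end. So a nonnegative mixture of feasible sequences with total weight at most one is feasible, and *the two ends may use different weights*.

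For $q>0$, let $\mathsf G_q$ be the online policy that transmits at power $q$ whenever it can. Its on-time in slot $i$ is
$$c_i(q)=\min\{1,\;x_i/q,\;y_i\},$$
computed from its own battery levels, and it spends energy $q\,c_i(q)$. Write $C_n(q)=\sum_{i\le n}c_i(q)$. In every integral over $z$, we use the abbreviations
$$q=e^z-1,\qquad\omega=\frac q{1+q}=1-e^{-z}.$$

Lemma 5 shows that these policies together bound the offline optimum.

**Lemma 5.** Every feasible policy satisfies $\sum_{i\le n}\min\{u_i/q,v_i\}\le C_n(q)$ for all $n$ and $q>0$. Consequently,
$$W(n)\le\int_0^\infty C_n(q)\,\omega\,dz.\tag{7}$$

*Proof.* By (6) and its receiver analogue, a nonnegative schedule $(qc'_i,c'_i)$ is feasible exactly when $\sum_{i=j}^nc'_i\le d_{j,n}$ for all $j\le n$. Here the numbers $d_{j,n}$ depend only on $q$, the capacities and the arrivals. The partial sums of any such schedule satisfy
$$C'_n\le\min_{j\le n}\{C'_{j-1}+d_{j,n}\}.$$
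The greedy policy satisfies this with equality, so $C'_n\le C_n(q)$ by induction on $n$. The first claim follows by taking $c'_i=\min\{u_i/q,v_i\}$.

Next,
$$\ln(1+p)=\int_0^\infty\frac{\min\{p,q\}}{(1+q)^2}\,dq,$$
since both sides vanish at $p=0$ and have the same derivative. It follows that $f(u,v)=\int_0^\infty\min\{u/q,v\}\,\omega\,dz$. Summing over slots gives (7). ∎

For $q\le K$, we save receiver energy by making all the policies share one receiver schedule. Let $\sigma_i$ be the on-time of a receiver that ignores the transmitter and stays *on* whenever its battery allows. Let $\widetilde{\mathsf G}_q$ transmit at power $q$ during this time, for as long as it has energy. If its transmitter battery level is $\tilde x_i$, it transmits for time
$$\tilde c_i(q)=\min\{\sigma_i,\;\tilde x_i/q\}.$$
Write $\widetilde C_n(q)=\sum_{i\le n}\tilde c_i(q)$. The next lemma bounds the cost of sharing.

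**Lemma 6.** For every $i$, $\tilde c_i(q)$ is nonincreasing in $q$. Moreover,
$$C_n(q)\le\Big(1+\frac{qD}K\Big)\widetilde C_n(q)+D.\tag{8}$$

*Proof.* The quantity $\xi_i=\tilde x_i/q$ satisfies
$$\xi_i=\min\{K/q,\;(\xi_{i-1}-\sigma_{i-1})^++\mathcal E_i/q\}.$$
By induction it is nonincreasing in $q$, and hence so is $\tilde c_i=\min\{\sigma_i,\xi_i\}$.

For (8), fix $q$. We first show that, for any interval $I$ of slots,
$$\sum_{i\in I}c_i\le\sum_{i\in I}\sigma_i+D.\tag{9}$$
Let $y$ and $y'$ be the receiver battery levels under $(c_i)$ and $(\sigma_i)$, respectively, and let $\Delta=(y-y')^+\in[0,D]$. An arrival cannot increase $\Delta$. We claim that the spending in slot $i$ adds at most $\sigma_i-c_i$ to $\Delta$. This is immediate if $c_i\le\sigma_i$. If $c_i>\sigma_i$, then $\sigma_i<1$, so $y'=\sigma_i$, and $\Delta$ goes from $y-\sigma_i$ to $y-c_i$. Summing over $I$ proves (9).

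We now prove (8) by induction on $n$, the case $n=0$ being trivial. If $\tilde c_i=\sigma_i$ for all $i\le n$, then (8) follows from (9). Otherwise, let $t\le n$ be the last slot with $\tilde c_t<\sigma_t$. The policy $\widetilde{\mathsf G}_q$ empties its transmitter battery in slot $t$, and (9) gives
$$\sum_{i=t+1}^nc_i\le\sum_{i=t+1}^n\tilde c_i+D.\tag{10}$$

*Case 1:* $\tilde x_j<K$ for all $j\le t$. Then no energy has overflowed by slot $t$, so $q\widetilde C_t=\sum_{i\le t}\mathcal E_i\ge qC_t$. Together with (10), this gives (8).

*Case 2:* Otherwise, let $j\le t$ be the last slot with $\tilde x_j=K$. No energy overflows in slots $j+1,\dots,t$. Hence, by (6),
$$q\sum_{i=j}^t\tilde c_i=K+\sum_{i=j+1}^t\mathcal E_i\ge\max\Big\{K,\;q\sum_{i=j}^tc_i\Big\}.$$
Together with (10), this yields
$$\sum_{i=j}^nc_i\le\sum_{i=j}^n\tilde c_i+D\le\Big(1+\frac{qD}K\Big)\sum_{i=j}^n\tilde c_i.$$
Adding the induction hypothesis for $j-1$ gives (8). ∎

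### B. Algorithm MIX

*Idea:* Each fixed-power policy gets a share of each battery. Energy enters the rate only through a logarithm, so a fixed integrable density is good enough for the transmitter shares. Each receiver share is then made just large enough to earn a fraction $1/r$ of the corresponding term in (7).

The algorithm has parameters $r\ge10(1+D)$ and $\Lambda>k$. Define
$$\alpha(z)=\frac1{(1+z)^2},\qquad m(z)=\ln\frac{r\,e^z}{(1+D)(1+z)^3},\qquad\beta=\frac1r\max_{0\le z\le k}\frac{z+D}{m(z)}.$$
Note that $m(z)\ge\ln10+2-3\ln3>1$ for all $z\ge0$. In slot $i$, $\mathsf{MIX}$ does the following.

*Step 1:* From the arrivals seen so far, compute $\sigma_i$, $\tilde c_i(q)$ and $c_i(q)$. Each of these policies is simulated with its own full-size batteries.

*Step 2:* Spend
$$u_i=\int_0^k\alpha(z)\,q\,\tilde c_i(q)\,dz+\int_k^\Lambda\alpha(z)\,q\,c_i(q)\,dz,\qquad v_i=\beta\sigma_i+\int_k^\Lambda\frac{\omega\,c_i(q)}{r\,m(z)}\,dz.$$

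The transmitter weights total at most $\int_0^\infty\alpha=1$. The receiver weights total at most one whenever
$$\Phi(r,\Lambda):=\max_{0\le z\le k}\frac{z+D}{m(z)}+\int_k^\Lambda\frac{dz}{m(z)}\ \le\ r.\tag{11}$$
So (11) makes $\mathsf{MIX}$ feasible on every input. Lemma 7 bounds the bits that it sends in each slot.

**Lemma 7.** In every slot,
$$r\,f(u_i,v_i)\ge\int_0^k\Big(1+\frac{qD}K\Big)\tilde c_i(q)\,\omega\,dz+\int_k^\Lambda c_i(q)\,\omega\,dz.$$

*Proof.* For $H\ge0$ and $m\ge1$,
$$f\Big(\frac{He^m}r,\frac H{rm}\Big)=\frac H{rm}\ln(1+me^m)\ge\frac Hr.\tag{12}$$
By (2), it suffices to treat the two parts of $(u_i,v_i)$ separately.

*High powers.* We have $\alpha(z)q=\omega e^z/(1+z)^2\ge\omega e^{m(z)}/r$. So (12) with $H=\omega$ gives
$$f\Big(\alpha(z)q,\ \frac{\omega}{r\,m(z)}\Big)\ge\frac\omega r.$$
Multiply by $c_i(q)$, integrate over $[k,\Lambda]$, and apply (2).

*Low powers.* For $0\le Z\le k$, put
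$$U(Z)=\int_0^Z\alpha(z)\,q\,dz,\qquad H(Z)=\int_0^Z\Big(1+\frac{qD}K\Big)\omega\,dz.$$
On $[0,k]$ we have $q\le K$, and $\int_0^kq\,dz\le K$. Therefore
$$H(Z)\le(1+D)\int_0^Z\omega\,dz,\qquad H(Z)\le Z+D.\tag{13}$$
For $Z>0$,
$$
\begin{aligned}
U(Z)&\ge\frac1{(1+Z)^2}\int_0^Z\omega e^z\,dz\ \overset{(a)}{\ge}\ \frac{e^Z-1}{Z(1+Z)^2}\int_0^Z\omega\,dz\\
&\overset{(b)}{\ge}\frac{e^Z}{(1+Z)^3}\int_0^Z\omega\,dz\ \overset{(c)}{\ge}\ \frac{H(Z)e^{m(Z)}}r.
\end{aligned}
$$
Here $(a)$ is Chebyshev's integral inequality for two increasing functions, $(b)$ is equivalent to $e^Z\ge1+Z$, and $(c)$ uses the first bound in (13). The second bound in (13) gives $\beta\ge H(Z)/(r\,m(Z))$. Thus (12) yields
$$f(U(Z),\beta)\ge H(Z)/r\qquad\text{for all }Z\in[0,k].$$

By Lemma 6, for each $s\in[0,\sigma_i)$ the set $\{z\in(0,k]:\tilde c_i(q)>s\}$ is an interval with endpoints $0$ and some $Z(s)$. We take $Z(s)=0$ if the set is empty. By Fubini's theorem and (2),
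$$
\begin{aligned}
f\Big(\int_0^k\alpha q\,\tilde c_i\,dz,\ \beta\sigma_i\Big)&=f\Big(\int_0^{\sigma_i}U(Z(s))\,ds,\ \int_0^{\sigma_i}\beta\,ds\Big)\\
&\ge\frac1r\int_0^{\sigma_i}H(Z(s))\,ds=\frac1r\int_0^k\Big(1+\frac{qD}K\Big)\tilde c_i\,\omega\,dz.\qquad∎
\end{aligned}
$$

Lemmas 5–7 combine into a guarantee that needs no probabilistic assumption.

**Theorem 3.** Let $r\ge10(1+D)$ and $\Lambda>k$ satisfy (11). Then $\mathsf{MIX}$ is feasible, and for every arrival sequence and every $n$,
$$r\,B_{\mathsf{MIX}}(n)\ge W(n)-Dk-e^{-\Lambda}\sum_{i\le n}\mathcal E_i.$$

*Proof.* Summing Lemma 7 over slots and applying (8) gives
$$r\,B_{\mathsf{MIX}}(n)\ge\int_0^\Lambda C_n(q)\,\omega\,dz-Dk.$$
Since $qC_n(q)\le\sum_{i\le n}\mathcal E_i$, we have $C_n(q)\,\omega\le e^{-z}\sum_{i\le n}\mathcal E_i$. Integrate this over $z>\Lambda$ and use (7). ∎

The next lemma shows that $r$ can be taken arbitrarily close to the lower bound.

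**Lemma 8.** Fix $\epsilon\in(0,1]$, and let $r=F+\epsilon$ and $\Lambda=k+\ln L+\ln\ln L$. For all large $\theta$, uniformly in $K\ge K_0$, these parameters satisfy the hypotheses of Theorem 3.

*Proof.* See Appendix B. ∎

We can now determine the optimal ratio.

**Theorem 4.** Fix $D>0$ and $K_0>0$. As $\theta\to\infty$, uniformly in $K\ge K_0$,
$$\mathsf R(K,D,L)=\ln\frac{\ln L}{k+\ln\ln\theta}+\frac{k}{k+\ln\ln\theta}+o(1).$$
The upper bound is attained by $\mathsf{MIX}$, which uses neither $B_0$ nor any information about the distribution other than $L$. In particular:

1. For fixed $K$ and $D$, $\;\mathsf R=\ln\ln L-\ln\ln\ln\ln L+o(1)$ as $L\to\infty$.
2. For fixed $D$, $\mathsf R$ is bounded on a set of pairs $(K,L)$ with $K\ge K_0$ if and only if $\ln L/\ln(1+K)$ is bounded on that set.

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take any process in $\mathcal P_L$ and run $\mathsf{MIX}$ with the parameters of Lemma 8.

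Policies that start from empty batteries can be concatenated, so the offline throughput is superadditive over consecutive intervals. Also, $0\le W(n)\le kn$. By Kingman's ergodic theorem [14], $W(n)/n$ converges almost surely to the constant $\rho=\sup_n\mathbf E[W(n)]/n$.

Put $d=\min\{1,D\}$. Monotonicity and homogeneity of $f$ give
$$W(1)=f(\mathcal E_1,\min\{1,\Gamma_1\})\ge\frac{\mathcal E_1\Gamma_1}{KD}\,f(K,d).$$
By Assumption 1, $\rho\ge\mathbf E[\mathcal E_1]f(K_0,d)/(KL)>0$. Since $e^{-\Lambda}=1/((1+K)L\ln L)$, it follows that
$$e^{-\Lambda}\,\mathbf E[\mathcal E_1]\le\delta\rho,\qquad\text{where }\delta=\frac1{f(K_0,d)\ln L}.$$
Theorem 3 and the ergodic theorem now give $\liminf_nB_{\mathsf{MIX}}(n)/n\ge(1-\delta)\rho/r$ almost surely. Hence, almost surely,
$$\limsup_{B_0\to\infty}\frac{T_{\mathsf{MIX}}}{T_O}\le\frac r{1-\delta}=F+\epsilon+o(1),\tag{14}$$
where we used $r\delta=O(\ln\theta/\theta)$.

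It remains to take expectations. Apply Lemma 5 to the policy $(u_i,v_i)=(\mathcal E_i,\min\{1,\Gamma_i\})$. This gives
$$C_n(q)\ge\frac{\min\{K/q,\,d\}}{KD}\sum_{i\le n}\mathcal E_i\Gamma_i.$$
By Lemma 7, therefore, $B_{\mathsf{MIX}}(n)\ge\kappa\sum_{i\le n}\mathcal E_i\Gamma_i$ for a constant $\kappa>0$ that depends only on $K,D,r,\Lambda$. Since $T_O\ge B_0/k$,
$$T_{\mathsf{MIX}}/T_O\le k\,S(B_0/\kappa)/B_0.$$
By Assumption 2, these ratios have bounded second moments for $B_0\ge\kappa$, so they are uniformly integrable. Thus the bound (14) also holds for $\limsup_{B_0}\mathbf E[T_{\mathsf{MIX}}/T_O]$. Letting $\epsilon$ tend to zero slowly as $\theta\to\infty$ proves the formula.

Statement 1 follows from the estimate after (4). For statement 2, (4) shows that $\mathsf R\to\infty$ as $\theta\to\infty$. Conversely, $\mathsf R$ is nondecreasing in $L$, because the classes $\mathcal P_L$ are nested. So for any sufficiently large constant $\theta^*$, we have $\mathsf R\le\ln\theta^*+2$ whenever $\theta\le\theta^*$. ∎

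*Discussion:* A receiver with a conventional power supply corresponds to $D=1$ and $\Gamma_i\equiv1$, so that $L=1$. In that case, statement 2 gives a bounded ratio for all $K\ge K_0$. The unbounded ratio is therefore caused by harvesting at the receiver. Theorem 4 also shows that, in the worst case over $\mathcal P_L$, knowing the whole distribution instead of only $L$ improves the ratio by at most $o(1)$.

## V. ARRIVALS THAT ARE I.I.D. ACROSS SLOTS

The process of Section III has memory, since the time from the last recharge carries information about the next one. We now show that memory is necessary. In this section, $g$ may be any increasing concave function with $g(0)=0$, which includes every rate function allowed in [1].

**Theorem 5.** Let the pairs $(\mathcal E_i,\Gamma_i)$ be i.i.d. with positive means $\bar{\mathcal E}$ and $\bar\Gamma$. Put $\nu=\min\{1,\bar\Gamma\}$ and $q=\bar{\mathcal E}/\nu$. Then, for all $K,D>0$,
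$$\limsup_{B_0\to\infty}\mathbf E[T_{\mathsf G_q}/T_O]\le3.$$

*Proof.* By (2),
$$W(n)\le f\Big(\sum_{i\le n}\mathcal E_i,\ \min\Big\{n,\sum_{i\le n}\Gamma_i\Big\}\Big),$$
so $\limsup_nW(n)/n\le\nu g(q)$ almost surely.

Let $I_i$ and $I'_i$ indicate that $\mathsf G_q$ ends slot $i$ with an empty transmitter battery and an empty receiver battery, respectively. By the definition of $\mathsf G_q$, we have $1\le c_i+I_i+I'_i$. An arrival to an empty battery is stored in full, so
$$\sum_{i<n}I_i\mathcal E_{i+1}\le qC_n+K,\qquad\sum_{i<n}I'_i\Gamma_{i+1}\le C_n+D.$$
Each of $1$, $q/\bar{\mathcal E}$ and $1/\bar\Gamma$ is at most $1/\nu$. Summing $1\le c_i+I_i+I'_i$ over $i<n$ therefore gives
$$n-1\le\frac{3C_n}\nu+\frac K{\bar{\mathcal E}}+\frac D{\bar\Gamma}+Y_n,$$
where
$$Y_n=\sum_{i<n}\Big[I_i\Big(1-\frac{\mathcal E_{i+1}}{\bar{\mathcal E}}\Big)+I'_i\Big(1-\frac{\Gamma_{i+1}}{\bar\Gamma}\Big)\Big]$$
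is a martingale with bounded increments. By the Azuma–Hoeffding inequality, $\mathbf P[C_n<(1-\epsilon)\nu n/3]$ decays exponentially in $n$ for each $\epsilon>0$.

The policy sends $g(q)C_n$ bits in $n$ slots, so $\limsup_{B_0}T_{\mathsf G_q}/T_O\le3$ almost surely. With $\epsilon=1/2$, the same estimate bounds $\mathbf P[T_{\mathsf G_q}>n]$ exponentially for $n\ge6B_0/(\nu g(q))$. Since $T_O\ge B_0/g(K)$, the ratios are uniformly integrable for $B_0\ge1$, and the bound holds in expectation. ∎

*Discussion:* For long messages, Theorem 5 replaces the parameter-dependent bound of [1, Theorem 7] by an absolute constant, under the same i.i.d. assumption. We do not claim that $3$ is the best constant.

## VI. Conclusions

We have found how far the finite-battery guarantee of [1] can be improved for long messages. For i.i.d. arrivals, an absolute constant is achievable. For stationary ergodic arrivals in $\mathcal P_L$, on the Gaussian channel with fixed batteries, the optimal expected ratio is $\ln\ln L-\ln\ln\ln\ln L+o(1)$. The error term in our proof decays very slowly, so the formula should not be read as a numerical estimate for practical values of $L$. The best constant for i.i.d. arrivals remains open, as does the optimal ratio when the receiver battery grows with $L$.

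## References

[1] S. Satpathi, R. Nagda, and R. Vaze, "Optimal offline and competitive online strategies for transmitter-receiver energy harvesting," arXiv:1412.2651, 2014.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, vol. 60, no. 1, pp. 220–230, 2012.

[3] K. Tutuncuoglu and A. Yener, "Optimum transmission policies for battery limited energy harvesting nodes," *IEEE Trans. Wireless Commun.*, vol. 11, no. 3, pp. 1180–1189, 2012.

[4] R. Vaze, "Competitive ratio analysis of online algorithms to minimize data transmission time in energy harvesting communication system," in *Proc. IEEE INFOCOM*, 2013; arXiv:1112.5557.

[5] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353, 2015.

[6] J. Doshi and R. Vaze, "Long term throughput and approximate capacity of transmitter-receiver energy harvesting channel with fading," arXiv:1408.6385, 2014.

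[7] D. Shaviv and A. Özgür, "Online power control for block i.i.d. energy harvesting channels," arXiv:1706.08021, 2017.

[8] M. K. Sharma, C. R. Murthy, and R. Vaze, "On distributed power control for uncoordinated dual energy harvesting links: Performance bounds and near-optimal policies," arXiv:1706.04442, 2017.

[9] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, vol. 30, pp. 101–139, 2001.

[10] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao, "Competitive online optimization under inventory constraints," arXiv:1901.09161, 2019.

[11] S. R. Balseiro, C. Kroer, and R. Kumar, "Online resource allocation under horizon uncertainty," arXiv:2206.13606, 2022.

[12] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *Proc. ACM-SIAM SODA*, 1994.

[13] J.-Y. Le Boudec and P. Thiran, *Network Calculus*. Springer, 2001.

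[14] J. F. C. Kingman, "The ergodic theory of subadditive stochastic processes," *J. Roy. Statist. Soc. Ser. B*, vol. 30, pp. 499–510, 1968.

## Appendix A: Proof of Lemma 4

Fix the process and $\epsilon\in(0,1/2)$. Let $\ell=\mathbf E[N]+\tau$ be the mean cycle length, and put $j_0=\lfloor(1-\epsilon)B_0/\bar X\rfloor$.

Let $X_j$ be the number of bits that the algorithm sends in the $j$th complete cycle. Let $\mathcal F_j$ be generated by its random seed and the cycle lengths up to that cycle. The first $\tau$ slots of the next cycle reveal nothing about its length, so $X_j$ is $\mathcal F_j$-measurable. We have $0\le X_j\le kL$, and Lemma 2 gives $\mathbf E[X_j\mid\mathcal F_{j-1}]\le\bar X$. The initial partial cycle carries at most $kL$ bits.

Suppose that $\epsilon B_0>kL$. If the algorithm finishes by the end of cycle $j_0$, then
$$\sum_{j\le j_0}\big(X_j-\mathbf E[X_j\mid\mathcal F_{j-1}]\big)\ge\epsilon B_0-kL.$$
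The terms are martingale differences. By Chebyshev's inequality, this event has probability at most
$$\frac{j_0\,k^2L^2}{(\epsilon B_0-kL)^2},$$
which tends to zero as $B_0\to\infty$, uniformly over algorithms.

By the law of large numbers, with probability tending to one, cycle $j_0$ ends after slot $(1-2\epsilon)\ell B_0/\bar X$. Applying the same law to the offline policy of Section III shows that, with probability tending to one,
$$T_O\le(1+\epsilon)\,\ell B_0/\mathbf E[V(N)].$$
Neither of these two events depends on the algorithm. Hence
$$\liminf_{B_0\to\infty}\ \inf_A\ \mathbf E\Big[\frac{T_A}{T_O}\Big]\ge\frac{1-2\epsilon}{1+\epsilon}\cdot\frac{\mathbf E[V(N)]}{\bar X}.$$
Let $\epsilon\to0$. ∎

## Appendix B: Proof of Lemma 8

By (4), $r\to\infty$, so $r\ge10(1+D)$ for large $\theta$. Clearly $\Lambda>k$ for large $\theta$. It remains to check (11).

Put $\eta=\ln r$. By (4), $\eta=h+o(1)$. For all $z\ge0$,
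$$0\le z+\eta-m(z)\le3\ln(z+\eta)+\ln(1+D).$$
For large $\eta$, the right side is at most $(z+\eta)/2$. Hence
$$\frac1{m(z)}\le\frac1{z+\eta}+O\Big(\frac{\ln(z+\eta)}{(z+\eta)^2}\Big).$$
Substituting this into both terms of (11) gives
$$\Phi(r,\Lambda)\le\frac k{k+\eta}+\ln\frac{\Lambda+\eta}{k+\eta}+O\Big(\frac{\ln\eta}\eta\Big).$$
Since $k=(\ln L)/\theta$ and $\theta=O(\ln L)$, we have $\Lambda+\eta=(1+o(1))\ln L$. Together with $\eta=h+o(1)$, this yields $\Phi(r,\Lambda)\le F+o(1)$, which is at most $r=F+\epsilon$ for large $\theta$. ∎
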